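# The value of order synchronization in assemble-to-order systems of any size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound what can be gained by synchronizing the orders for different components in an Assemble-To-Order (ATO) system. The model has Poisson demand, back-orders, deterministic but unequal lead times, and an arbitrary bill of materials. Let $f$ be the smallest newsvendor fractile of a product.

We first show that every stationary policy can be replaced by independent base-stock control, with a suitable allocation rule, such that each base-stock level is at most twice the original mean stock on hand and on order, and no product's expected back-orders more than double. Consequently, if holding costs are also charged on stock on order, base-stock control is within a factor $1+1/f$ of the optimum over all replenishment and allocation policies. Among first-come first-serve (FCFS) policies that charge is not needed, and the factor improves to $1/(1-e^{-f})$. Both factors are independent of system size, demand rates and lead times, and neither can be reduced below $1/f$.

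With unrestricted allocation and no charge on stock on order, we prove that no such factor exists. For fixed $f$, the worst-case cost ratio of the best policy that orders each component from its own demand history is $\Theta(\log L)$, where $L$ is the largest ratio of two lead times within a product. The guarantees under unrestricted allocation are existence results and do not come with efficient algorithms.

**Keywords:** Assemble-to-order systems, Base-stock policies, Order synchronization, First-come first-serve allocation, Optimal allocation, Worst-case analysis

## 1 Introduction

An Assemble-to-Order (ATO) system stocks components and builds products when customers ask for them. A product needs all of its components at once, so a shortage of one leaves the others idle. When a component with a long lead time is running short, it can therefore pay to postpone orders for the components used with it. Such *order synchronization* is part of the optimal policy even for a single product (Rosling 1989).

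Large systems are nevertheless commonly run with independent base-stock policies, which reorder each unit when it is demanded. Van Jaarsveld and Scheller-Wolf (2015) showed how to find near-optimal base-stock levels for hundreds of components under first-come first-serve (FCFS) allocation. They also bounded the benefit of better allocation. Both of their lower bounds apply only to base-stock policies, and they name synchronization in general systems as a next step. This leaves three questions:

1. How much can be lost by using base-stock policies, if allocation is unrestricted?
2. How much can be lost if allocation must be FCFS?
3. Can synchronization be worth more than any constant factor?

We address these questions for Poisson demand, back-orders, deterministic lead times and any bill of materials. Write $f$ for the smallest newsvendor (NV) fractile of a product.

For the first question, we convert an arbitrary stationary policy into a base-stock policy. Each level is at most twice the original mean stock on hand and on order, and each waiting-time tail probability at most doubles (Theorem 3). When stock on order carries holding costs, the best base-stock policy is thus within a factor $1+1/f$ of the unrestricted optimum.

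For the second question, the best FCFS base-stock policy is within a factor $1/(1-e^{-f})$ of the best FCFS policy, with holding costs on physical stock only (Theorem 5). This factor is below $1.82$ at $f=0.8$ and tends to $e/(e-1)$ as $f\to1$. For both questions the worst case is at least $1/f$ (Proposition 6).

The answer to the third question is yes, when allocation is unrestricted and only physical stock is charged. Let $L$ be the largest ratio of two lead times within a product. For fixed $f$, ordering each component from its own demand history can lose a factor of order $\log L$, and need never lose more (Theorem 7). This class of ordering rules is wider than base-stock control.

The first two answers rest on one idea. We tag a demand, keep the recent demand history, and resample everything older. The probability that the given policy makes the tagged demand wait is a martingale in the length of the history kept. Each component is concerned with one such length, determined by its lead time. A single maximal inequality therefore covers all components together, which is why their number does not enter.

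Section 2 reviews the literature. Section 3 gives the model and the constructions, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Literature review

**Base-stock policies under FCFS:** Song and Yao (2002) and Lu and Song (2005) optimize within this class. Van Jaarsveld and Scheller-Wolf (2015) express the wait of a tagged demand as a maximum over components, looking backwards from its arrival. We take that viewpoint from them and apply it to arbitrary policies. They also prove that FCFS base-stock control becomes optimal as penalties grow in a fixed system. Our bounds hold at given penalties for systems of every size.

**Synchronization and optimal allocation:** Optimal policies are known for one product (Rosling 1989), and for some two-product systems under cost symmetry (Doğru et al. 2010, Lu et al. 2015). Reiman and Wang (2015) prove that base-stock control is asymptotically optimal when a common lead time grows. For unequal lead times, Reiman et al. (2023) obtain asymptotic optimality with a synchronized policy that tracks targets for inventory positions and back-orders. Our lower-bound example borrows this tracking idea.

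Closest to our questions is Reiman et al. (2016). They bound the loss of a base-stock policy in terms of the ratio of the longest to the shortest lead time, which supports base-stock control when lead times are long and nearly equal. The factors $1+1/f$ and $1/(1-e^{-f})$ do not involve this ratio. Theorem 7 shows where dependence on it is unavoidable.

**Constant-factor guarantees:** DeValve et al. (2020) give a 1.8-approximation for a one-period ATO model. DeValve and Myles (2025) prove a factor 1.618, under a cost condition, for base-stock control of dynamic networks with a common lead time and purchase costs in the objective. Hu (2026, 2027) proves uniform guarantees for simple single-item policies under lost sales and dual sourcing. We know of no earlier guarantee for base-stock control of multi-product ATO systems with unequal lead times that is uniform in the bill of materials, demand rates and lead times.

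Rounding at a threshold, and averaging over a uniformly random threshold, are standard in approximation algorithms. See the treatment of prize-collecting problems in Williamson and Shmoys (2011).

## 3 Methods

### 3.1 Model and preliminaries

Let $\mathcal I$ and $\mathcal J$ be finite sets of products and components. Demands for the products form independent Poisson processes on $\mathbb R$. Assembly is instantaneous, and unfilled demand is back-ordered. We use the following notation.

- $\lambda^i>0$ and $b^i>0$: demand rate and back-order cost rate of product $i$.
- $h_j>0$ and $l_j>0$: holding cost rate and lead time of component $j$.
- $z^i_j\in\{0,1,2,\dots\}$: units of $j$ in product $i$. Every product uses some component, and every component is used.
- $t_d$ and $z^d_j$: arrival time and requirement of an individual demand $d$.
- $N^i(a,t]$: number of demands for $i$ in $(a,t]$. We put $D_j(a,t]=\sum_i z^i_jN^i(a,t]$, and write $D_j(t)$ for the signed cumulative demand from time 0.
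- $\lambda_j=\sum_i z^i_j\lambda^i$ and $\mu_j=\lambda_jl_j$.
- $h^i=\sum_jz^i_jh_j$, $\ \tilde b^i=b^i+h^i$, and $f=\min_i b^i/\tilde b^i$.
- $H_j$, $O_j$, $B^i$: stock on hand (committed or not), stock on order, and back-orders.
- $B_j=\sum_iz^i_jB^i$, and the inventory position $Y_j=H_j+O_j-B_j$.

A *policy* is a measurable rule that determines orders, completion times and stock levels from the demand path $\omega$ and an independent random seed $\xi$. Everything up to time $t$ depends on $\omega$ only through the demands up to $t$. Almost surely, $H_j$ is nonnegative and changes only through deliveries and assembly. Quantities are integer and state processes are right-continuous.

We work in steady state: the law of $\xi$ is invariant under time shifts, and the rule commutes with them. We consider policies $\pi$ with finite cost rate

$$C(\pi)=C_h+C_b,\qquad C_h=\sum_jh_j\,\mathbb EH_j,\qquad C_b=\sum_ib^i\,\mathbb EB^i. \tag{1}$$

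In steady state, orders and demands have equal rates, so $\mathbb EO_j=\mu_j$. Charging holding costs on stock on order therefore adds the constant $\Lambda=\sum_jh_j\mu_j$ to every policy. The usual balance equation is

$$H_j(t)-B_j(t)=Y_j(t-l_j)-D_j(t-l_j,t], \tag{2}$$

where the two terms on the right are independent. As in Lu and Song (2005), it gives

$$C(\pi)+\Lambda=\sum_jh_j\,\mathbb EY_j+\sum_i\tilde b^i\,\mathbb EB^i. \tag{3}$$

Let $W^i$ be the waiting time of a *tagged* demand for $i$, added to $\omega$ at time 0. Mecke's formula for Poisson processes gives Little's law, $\mathbb EB^i=\lambda^i\,\mathbb EW^i$.

We distinguish three classes of policies.

- A *base-stock* policy has $Y_j\equiv s_j$ for integers $s_j\ge0$.
- Under *independent ordering*, $Y_j(t)$ is determined by the seed and the demands up to $t$ for products that use $j$. This includes base-stock policies.
- Under *FCFS*, any shortage of a component falls on its most recently demanded units. Thus a demand $d$ is waiting at $t\ge t_d$ if and only if

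$$B_j(t)-H_j(t)>D_j(t_d,t]\quad\text{for some $j$ with }z^d_j>0. \tag{4}$$

The first two classes leave allocation unrestricted. Let $C^*$, $C^{\rm ind}$ and $C^{\rm bs}$ be the infima of (1) over all policies, over independent ordering, and over base-stock policies. Let $C^*_{\rm fc}$ and $C^{\rm bs}_{\rm fc}$ be the infima over FCFS policies and over FCFS base-stock policies.

Working in steady state does not weaken the benchmarks $C^*$ and $C^*_{\rm fc}$.

**Proposition 1.** *Suppose a non-anticipating policy, started from an empty system, has upper long-run average expected cost $C<\infty$. For every $\varepsilon>0$ there is a stationary policy of cost at most $C+\varepsilon$, which is FCFS if the given policy is.*

### 3.2 Resampling the past of a tagged demand

Fix a policy $\pi$, and let $(\omega',\xi')$ be an independent copy of $(\omega,\xi)$. Let $\omega^a$ agree with $\omega'$ up to time $a$ and with $\omega$ afterwards. For a demand $d$ of $\omega$ and $a<t_d\le t$, define

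$$p_d(a,t)=\mathbb P\big(\pi\text{ run on }(\omega^a,\xi')\text{ has not completed $d$ by }t\ \big|\ \omega\big),\qquad \bar p_d(t)=\sup_{a<t_d}p_d(a,t).$$

**Proposition 2.**

1. *$\bar p_d(t)$ is a measurable function of the demands up to $t$. It is nonincreasing and right-continuous in $t$.*
2. *Almost surely, for all $j$ and $t$,*
$$\sum_{d:\ t-l_j<t_d\le t}z^d_j\,\big(1-\bar p_d(t)\big)\le\mathbb E(H_j+O_j). \tag{5}$$
3. *For a tagged demand $d$ for product $i$, every $w\ge0$ and every $u>0$,*
$$\mathbb P\big(\bar p_d(w)\ge u\big)\le\mathbb P(W^i>w)/u. \tag{6}$$

The right side of (5) is a constant, however strongly $\pi$ synchronizes its orders. This is what permits constant base-stock levels.

### 3.3 Removing synchronization from a policy

#### 3.3.1 The threshold policy

Fix $\theta\in(0,1)$. Use the base-stock levels

$$s_j=\big\lfloor\mathbb E(H_j+O_j)/\theta\big\rfloor,$$

with the expectation taken under $\pi$. Complete demand $d$ at the first time $t\ge t_d$ at which $\bar p_d(t)\le1-\theta$.

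#### 3.3.2 The quantile policy

Suppose $\pi$ is FCFS, and fix $u\in(0,1)$. Use FCFS with the base-stock levels

$$s_j(u)=\min\{s\in\{0,1,\dots\}:\ \mathbb P(Y_j\le s)\ge u\},$$

where $Y_j$ is the inventory position under $\pi$.

#### 3.3.3 The block policy

Put component $j$ in *class* $k\in\mathbb Z$ if $2^k\le l_j<2^{k+1}$. Let $K$ be the largest number of classes used by one product, so that $K\le2+\log_2L$. The seed consists of one draw of $(\omega',\xi')$ and, for each class $k$, a grid $(t_n)$ with spacing $T=2^k$ and an independent uniform phase.

Fix a class. For each block $(t_n,t_{n+1}]$, simulate $\pi$ with seed $\xi'$ on the path that consists of $\omega'$ up to time 0, followed by the real demands after $t_n$. Simulated time $r$ corresponds to real time $t_n+r$. The class *clears* a demand of the block when the simulation completes it, if this happens by $t_{n+1}$. Otherwise it clears the demand at $t_{n+3}$. A real demand is completed once every class it uses has cleared it.

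For $j$ in the class and $0\le r\le T$, let $A_j(r)$ be the simulated stock on hand at time 0 plus the simulated deliveries in $(0,r]$. Since $T\le l_j$, this depends only on the seed. For $0\le r<T$, schedule cumulative deliveries

$$X_j(t_n+r)=2A_j(T)+\max\{D_j(t_{n-2})+A_j(r),\ D_j(t_{n-3})+A_j(T)\}, \tag{7}$$

normalized so that the net inventory $H_j(t)-B_j(t)$ equals $X_j(t)-D_j(t)$.

### 3.4 Systems in which synchronization matters

Fix $f\in(0,1)$, integers $K,m\ge2$, and a volume $\rho\ge1$. Put $\eta=1-f$ and $\ell_k=2^{-k}$.

The components are the words $c_1\cdots c_k$ over $\{1,\dots,m\}$ with $1\le k\le K$. A word of length $k$ has lead time $\ell_k$ and holding cost $\eta m^{-k}$. An *antichain* is a nonempty set of words none of which is a prefix of another. There are two kinds of products, all with unit usage and separate demand streams.

- The *regular* product $(k,c)$ uses all words of length $k$ that end in $c$. Its demand rate is $\rho/\ell_k$.
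- For each antichain $S$, the *bundle* $S$ uses the words in $S$. Its demand rate is $\rho^{3/4}$.

Every product uses an antichain. A uniformly random word of length $K$ has at most one prefix in a given antichain, so $h^i\le\eta$. Equality holds for the bundle of all one-letter words. We set $b^i=1-h^i$. Then $\tilde b^i=1$, and the smallest NV fractile is $f$. Some antichain contains words of every length, so $K$ has the meaning of Section 3.3.3 and $L=2^{K-1}$.

One back-order can absorb shortages across an antichain, whereas shortages along a chain of prefixes add up. A synchronized policy raises the stock of a word when it sees high demand for one of its prefixes. Independent ordering cannot do this.

## 4 Results

### 4.1 Base-stock policies under unrestricted allocation

Hats denote quantities under a constructed policy.

**Theorem 3.** *For every policy $\pi$ and $\theta\in(0,1)$, the threshold policy is a feasible base-stock policy, and*

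$$s_j\le\frac{\mathbb E(H_j+O_j)}{\theta},\qquad\mathbb P(\hat W^i>w)\le\frac{\mathbb P(W^i>w)}{1-\theta}\qquad\text{for all }j,\ i\text{ and }w\ge0. \tag{8}$$

*Consequently, in every system of Section 3.1,*

$$C^{\rm bs}+\Lambda\le(1+1/f)\,(C^*+\Lambda), \tag{9}$$

$$C^{\rm bs}\le(1+1/f)\,C^*+2\sqrt{\Lambda C^*/f}. \tag{10}$$

Taking $\theta=1/2$ gives the factor two in the introduction, for all components, products and time windows at once. Bound (9) is weak when $\Lambda$ is much larger than $C^*$. For slow-moving items such as spare parts, (10) gives a constant factor for the cost (1) itself.

**Corollary 4.** *If all $z^i_j\le1$, $f\ge1/2$, and $\mu_j\le\bar\mu$ for all $j$, then*

$$C^{\rm bs}\le\big(3+4(1+3\bar\mu)^{1/4}\big)\,C^*.$$

### 4.2 Base-stock policies under FCFS

**Theorem 5.** *For every FCFS policy $\pi$ and $u\in(0,1)$, the quantile policy satisfies $\mathbb P(\hat W^i>w)\le\mathbb P(W^i>w)/u$ for all $i$ and $w\ge0$. In every system of Section 3.1,*

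$$C^{\rm bs}_{\rm fc}\le\frac{C^*_{\rm fc}}{1-e^{-f}}. \tag{11}$$

The left side of (11) is the quantity that van Jaarsveld and Scheller-Wolf (2015) approximate. Any levels within 1% of it are therefore within a factor $1.01/(1-e^{-f})$ of every FCFS policy.

The dependence on $f$ in (9) and (11) is necessary.

**Proposition 6.** *For no $f\in(0,1)$ can the factor in (9) or (11) be replaced by a number below $1/f$, even for one product and two components.*

### 4.3 The worst case for independent ordering

**Theorem 7.**

1. *In every system of Section 3.1,*
$$C^{\rm ind}\le\frac{3K+1}{f}\,C^*.$$
2. *For every $f\in(0,1)$ and $K\ge2$, there is a system with unit usage, smallest NV fractile $f$ and $L=2^{K-1}$ in which*
$$C^{\rm bs}\ge C^{\rm ind}\ge\frac{(1-f)K}{4}\,C^*.$$

*Hence, for fixed $f$, the supremum of $C^{\rm ind}/C^*$ over systems with lead-time ratio at most $L$ is $\Theta(\log L)$ as $L\to\infty$.*

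Part 2 shows that $\Lambda$ cannot be removed from Theorem 3, and that FCFS cannot be removed from Theorem 5.

### 4.4 Discussion

Table 1 collects the bounds on the worst-case cost ratio.

| Ratio | Lower bound | Upper bound |
|---|---|---|
| $(C^{\rm bs}+\Lambda)/(C^*+\Lambda)$ | $1/f$ | $1+1/f$ |
| $C^{\rm bs}_{\rm fc}/C^*_{\rm fc}$ | $1/f$ | $1/(1-e^{-f})$ |
| $C^{\rm ind}/C^*$ | $(1-f)K/4$ | $(3K+1)/f$ |

*Table 1: The worst-case value of order synchronization.*

The bounds in the first row differ by 1, and those in the second by less than $0.582$. With unit usage and $f\ge1/2$, an unbounded gain over independent ordering thus requires three things together: non-FCFS allocation, large lead-time demand, and widely spread lead times. System size alone cannot produce it.

## 5 Conclusions and future research

For Poisson demand and deterministic lead times, we showed that base-stock control loses at most a factor depending on the smallest NV fractile, provided that allocation is FCFS or that stock on order is charged. Without either condition, the worst-case loss from independent ordering is logarithmic in the lead-time ratio, for a fixed fractile.

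Three questions remain open. The threshold and block policies are built from a given policy, so an efficient algorithm with the same guarantees would be valuable. We do not know whether base-stock policies themselves attain the logarithmic bound of Theorem 7. Finally, the exact constants in the first two rows of Table 1 are undetermined.

## A Proofs

**Proof of Proposition 1.** Let $\bar l=\max_jl_j$. Fix an integer $M\ge1$ and a grid $(t_n)$ with spacing $T>\bar l$ and uniform phase. In each cycle, run a virtual copy of the given policy from an empty system on that cycle's demands. Let $R^n_j(r)$ be its cumulative orders at age $r$. Let real cumulative orders at time $t$ be the supremum over $u\le t$ of

$$\min\{D_j(t_n)+R^n_j(u-t_n),\ D_j(u)+M\},\qquad\text{where }t_n\le u<t_{n+1}.$$

Real net inventory at $t$ is cumulative orders at $t-l_j$ minus $D_j(t)$.

If the given policy is FCFS, use FCFS. Otherwise, release each demand when its virtual copy completes it or its cycle ends, and apply FCFS in order of release. The result is a stationary policy. In both systems the cost rate is $\sum_jh_j(H_j-B_j)+\sum_i\tilde b^iB^i$. Consider a time $t=t_n+r$.

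Suppose $r\ge\bar l$. Real cumulative deliveries of $j$ are at most $D_j(t_n)+\max\{R^n_j(r-l_j),M\}$. So real net inventory exceeds virtual net inventory by at most $(M-R^n_j(r-l_j))^+$. Cumulative deliveries are also at least

$$\min\{D_j(t_n)+R^n_j(r-l_j),\ D_j(t-l_j)+M\}.$$

The first term suffices for all earlier cycles and all virtually completed demands. Hence at most $\sum_j(D_j(t-l_j,t]-M)^+$ demands wait in the real system but not in the virtual one.

Suppose $r<\bar l$. Real net inventory is at most $M$. The real shortage of $j$ is at most $D_j(t_n-\bar l,t]$ plus the virtual $B_j$ at age $T-\bar l$ of the previous cycle. Unreleased demands all arrived after $t_n$.

Since $C<\infty$, we can let $T\to\infty$ along a sequence on which expected virtual back-orders at age $T-\bar l$ stay bounded. Ages below $\bar l$ then contribute $O(1/T)$ to the cost. Also, $R^n_j(r)$ is nondecreasing and is at least virtual demand minus virtual back-orders, so it tends to infinity in probability. The upper limit of the real cost is therefore at most

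$$C+\max_i\tilde b^i\sum_j\mathbb E(D_j(0,l_j]-M)^+.$$

Now take $M$ large. ∎

**Proof of Proposition 2.** 1) Suppose $a<a'<t_d$ and $\omega$ has no demand in $(a,a']$. Then $\omega^a=\omega^{a'}$ unless $\omega'$ has a demand in that interval, so

$$|p_d(a,t)-p_d(a',t)|\le(a'-a)\sum_i\lambda^i.$$

Thus $p_d(\cdot,t)$ is right-continuous, and the supremum defining $\bar p_d(t)$ can be restricted to rational $t_d-a$. This proves measurability.

The same observation disposes of null sets. For almost every $\omega$, the almost sure properties of $\pi$ hold almost surely on $(\omega^{a'},\xi')$ for all rational $a'$, by Fubini's theorem. Each $\omega^a$ equals one of these paths.

Since $\pi$ is non-anticipating, $p_d(a,t)$ does not depend on demands after $t$. It is the tail probability of a completion time, so it is nonincreasing and right-continuous in $t$. A supremum of functions with both properties again has both.

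2) Put $a=t-l_j$ and run $\pi$ on $(\omega^a,\xi')$. Orders placed after $a$ arrive after $t$. Therefore

$$\sum_{d:\ a<t_d\le t}z^d_j\,\mathbf 1\{d\text{ is completed by }t\}\le H_j(a)+O_j(a).$$

The right side depends only on $(\omega',\xi')$ and has its stationary law. Take expectations given $\omega$, and use $p_d(a,t)\le\bar p_d(t)$.

3) For $v>0$, let $\mathcal G_v$ be generated by the demands after time $-v$. These $\sigma$-fields increase with $v$. The seed and the demands up to $-v$ are independent of $\mathcal G_v$, so

$$p_d(-v,w)=\mathbb P(W^i>w\mid\mathcal G_v).$$

This is a nonnegative martingale in $v$ with mean $\mathbb P(W^i>w)$. Doob's maximal inequality over rational $v$ gives (6). ∎

**Proof of Theorem 3.** By Proposition 2(1), demand $d$ is completed by time $t$ exactly when $\bar p_d(t)\le1-\theta$, and this rule is non-anticipating. It commutes with time shifts because $(\omega',\xi')$ is stationary. Inequality (6) gives the tail bound in (8). Hence

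$$\mathbb E\hat B^i\le\mathbb EB^i/(1-\theta)<\infty.$$

For feasibility, fix $j$ and $t$. Every demand completed by $t$ has $1-\bar p_d(t)\ge\theta$. By (5), those among them that arrived in $(t-l_j,t]$ use at most $\mathbb E(H_j+O_j)/\theta$ units of $j$. By integrality they use at most $s_j$ units. All other demands from that interval are back-ordered, so

$$\hat H_j(t)=s_j-D_j(t-l_j,t]+\hat B_j(t)\ge0.$$

Using (3) and $\tilde b^i\le b^i/f$, we obtain

$$C^{\rm bs}+\Lambda\le\frac{C_h+\Lambda}{\theta}+\frac{C_b}{f(1-\theta)}. \tag{12}$$

At $\theta=f/(1+f)$, the right side is $(1+1/f)(C(\pi)+\Lambda)$. Its infimum over $\theta$ is $(\sqrt{C_h+\Lambda}+\sqrt{C_b/f})^2$. Expanding this square and applying Cauchy–Schwarz,

$$C^{\rm bs}\le\big(\sqrt{C_h}+\sqrt{C_b/f}\big)^2+2\sqrt{\Lambda C_b/f}\le(1+1/f)\,C(\pi)+2\sqrt{\Lambda C(\pi)/f}.$$

Letting $C(\pi)\to C^*$ proves (9) and (10). ∎

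**Proof of Corollary 4.** Since $b^i\ge h^i$, every policy has $C_b\ge\sum_jh_j\mathbb EB_j$. Write $D_j=D_j(0,l_j]$. By (2) and the independence noted there,

$$C^*\ge\sum_jh_j\min_y\mathbb E|D_j-y|\ge\tfrac12\sum_jh_j\,\mathbb E|D_j-\mu_j|.$$

The Poisson variable $D_j$ has variance $\mu_j$ and fourth central moment $\mu_j+3\mu_j^2$. Hölder's inequality gives $\mathbb E|D_j-\mu_j|\ge\mu_j/\sqrt{1+3\mu_j}$. Hence $\Lambda\le2\sqrt{1+3\bar\mu}\,C^*$. Substitute this in (10). ∎

**Proof of Theorem 5.** Suppose the tagged demand $d$ is waiting at time $w$ under the quantile policy. By (2) and (4), some component $j$ of $d$ satisfies

$$D_j(w-l_j,w]-D_j(0,w]>s_j(u).$$

Put $a=w-l_j$. Since $s_j(u)\ge0$, this forces $a<0$ and $D_j(a,0]>s_j(u)$.

Now run $\pi$ on $(\omega^a,\xi')$. Again by (2) and (4), $d$ is waiting at $w$ whenever $Y_j(a)\le s_j(u)$. That event is independent of $\omega$ and has probability at least $u$. So $\bar p_d(w)\ge u$, and (6) proves the tail bound. In particular, $\mathbb E\hat B^i\le\mathbb EB^i/u$.

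Let $g_j(y)=\mathbb E(y-D_j(0,l_j])^+$. Since $y-\mu_j\le g_j(y)$, equation (3) gives

$$C^{\rm bs}_{\rm fc}\le\sum_jh_j\,g_j(s_j(u))+\frac{C_b}{fu}. \tag{13}$$

For $u$ uniform on $(0,1)$, the level $s_j(u)$ has the law of $Y_j^+$. Also $g_j(y^+)=g_j(y)$. Hence, by (2),

$$\int_0^1g_j(s_j(u))\,du=\mathbb Eg_j(Y_j)=\mathbb E(H_j-B_j)^+\le\mathbb EH_j.$$

Integrate (13) over $(e^{-f},1)$. Since $g_j\ge0$ and $\int_{e^{-f}}^1du/u=f$, we get $(1-e^{-f})\,C^{\rm bs}_{\rm fc}\le C_h+C_b$. Taking the infimum over $\pi$ proves (11). ∎

**Proof of Proposition 6.** Let $0<\varepsilon<1-f$. One product, with rate $\varepsilon$ and $b=f$, uses one unit of each of two components. Set

$$l_1=1,\qquad l_2=\varepsilon,\qquad h_1=\varepsilon,\qquad h_2=1-f-\varepsilon.$$

Then $\tilde b=1$ and $\Lambda\le2\varepsilon^2$.

Ordering both components so that they arrive one time unit after each demand is an FCFS policy of cost $f\varepsilon$. A base-stock policy either has $s_1\ge1$, or has $s_1=0$ and hence $\mathbb EB\ge\varepsilon$. In both cases (3) gives $C+\Lambda\ge\varepsilon$. The ratios in (9) and (11) are thus at least $1/(f+2\varepsilon)$ and $(1-2\varepsilon)/f$. Let $\varepsilon\to0$. ∎

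**Proof of Theorem 7, Part 1.** Fix $\pi$ and consider the block policy.

*Feasibility.* The function $X_j$ in (7) is nondecreasing on each interval $[t_n,t_{n+1})$. It is at most $D_j(t_{n-2})+3A_j(T)$ just before $t_{n+1}$, and at least that value at $t_{n+1}$. So it is nondecreasing throughout. For $t=t_n+r$, the value $X_j(t)$ is known at time $t_{n-2}\le t-2T<t-l_j$. These deliveries can therefore be arranged by independent ordering.

Now count the units of $j$ in demands that its class has cleared by time $t$. Demands up to $t_{n-2}$ account for $D_j(t_{n-2})$ in the cumulative count. Each of the next two blocks accounts for at most $A_j(T)$, and the current block for at most $A_j(r)$. The total is at most $X_j(t)$, so stock on hand is nonnegative.

*Back-orders.* Each simulation has the law of a stationary run of $\pi$. At any time, a class has uncleared demands from at most three blocks. Those from one block are among the back-orders of its simulation, at simulated time $T$ or $r$. Hence $\mathbb E\hat B^i\le3K\,\mathbb EB^i$.

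*Net inventory.* By (7),

$$X_j(t)-D_j(t)\le\Big(2A_j(T)+A_j(r)-D_j(t_{n-2},t]\Big)+\Big(A_j(T)-D_j(t_{n-3},t_{n-2}]\Big)^+.$$

We have $\mathbb EA_j(r)=\mathbb EH_j+\lambda_jr$ and $t-t_{n-2}=2T+r$. So the first bracket has mean $3\,\mathbb EH_j$.

In the simulation of block $(t_{n-3},t_{n-2}]$, usage of $j$ is at most the demand of that block plus $B_j(0)$. The second term is therefore at most the simulated $H_j(T)+B_j(0)$. Mean net inventory is thus at most $4\,\mathbb EH_j+\mathbb EB_j$.

Altogether,

$$C^{\rm ind}\le4C_h+\sum_i(h^i+3K\tilde b^i)\,\mathbb EB^i\le4C_h+\frac{3K+1}{f}\,C_b\le\frac{3K+1}{f}\,C(\pi).\qquad∎$$

**Proof of Theorem 7, Part 2.** Use the systems of Section 3.4. Constants in $O(\cdot)$ may depend on $K$ and $m$, but not on $\rho$. A tilde denotes a count minus its mean.

*Step 1: A lower bound for independent ordering.* For each $k$, let $c_k^*$ maximize $N^{k,c}(-\ell_k,0]$ over $c$, breaking ties independently and uniformly. Put $j_k=c_1^*\cdots c_k^*$. For a word $j$ of length $k$, we have $\mathbb P(j_k=j)=m^{-k}=h_j/\eta$.

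The chain $(j_1,\dots,j_K)$ is independent of the bundle demands. It is also independent of each $Y_j(-l_j)$. Indeed, for $j=c_1\cdots c_k$, this position depends only on the seed, the bundle demands, and the demands for $(k,c_k)$ up to time $-\ell_k$.

No product uses two words of the chain. Since $\eta\le1$, equation (2) gives

$$\sum_iB^i(0)\ge\eta\sum_kB_{j_k}(0)\ge\eta\sum_k\big(D_{j_k}(-\ell_k,0]-Y_{j_k}(-\ell_k)\big).$$

Let $G$ be the maximum of $m$ independent centered Poisson$(\rho)$ variables. By the independence just shown, the right side has mean

$$\eta K\,\mathbb EG+\sum_jh_j(\mu_j-\mathbb EY_j).$$

Substituting in (3), with $\tilde b^i=1$, yields

$$C^{\rm ind}\ge\eta K\,\mathbb EG. \tag{14}$$

*Step 2: A synchronized policy.* For $j=c_1\cdots c_k$, define

$$R_j(t)=\sum_{g<k}\big(\tilde N^{g,c_g}(t-\ell_g,t-\ell_k]\big)^+,\qquad q_j(t)=\big(\tilde N^{k,c_k}(t-\ell_k,t]-R_j(t)\big)^+.$$

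The target $y_j(t)=\lceil\mu_j+R_j(t+\ell_k)\rceil$ is known at time $t$. Order up to it at all times, so that

$$Y_j(t)=\sup_{u\le t}\big(y_j(u)-D_j(u,t]\big)\ge y_j(t).$$

By (2),

$$B_j(t)-H_j(t)\le q_j(t)+|e_j(t)|, \tag{15}$$

where $e_j(t)$ is the centered bundle demand for $j$ in $(t-\ell_k,t]$. It satisfies $\mathbb E|e_j|=O(\rho^{3/8})$.

Assign to each word $j$ a half-open interval of length $q_j(t)$, starting at the sum of the $q$-values of its proper prefixes. The words whose intervals contain a given point form an antichain, or the empty set. Let $x^S(t)$ be the length of the set of points whose antichain is exactly $S$, rounded up. Then

$$\sum_{S\ni j}x^S(t)\ge q_j(t),\qquad\sum_Sx^S(t)\le\Gamma(t)+O(1), \tag{16}$$

where $\Gamma(t)$ is the largest sum of $q$-values along a chain of prefixes.

Hold demands for bundle $S$ in a buffer, and release them whenever its content exceeds $x^S(t)$. The content is

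$$V^S(t)=\inf_{u\le t}\big(x^S(u)+N^S(u,t]\big)\le x^S(t).$$

Release regular demands on arrival, and apply FCFS to all released demands in order of release. The shortage of $j$ among released demands is $(B_j-H_j-\sum_{S\ni j}V^S)^+$. By (15) and (16),

$$\sum_iB^i\le\Gamma+O(1)+\sum_j\Big(|e_j|+\sum_{S\ni j}(x^S-V^S)\Big). \tag{17}$$

*Step 3: The targets are tracked closely.* Let $x$ be any of the processes $y_j$ or $x^S$, and let $S'$ be any bundle. We claim that

$$\mathbb E\sup_{v\ge0}\Big(|x(t)-x(t-v)|-N^{S'}(t-v,t]\Big)=O(\rho^{1/4}). \tag{18}$$

Up to rounding and an additive constant, $x(t)$ is a fixed Lipschitz function of finitely many centered counts over sliding windows. For $x^S$, this holds because moving one interval endpoint by $\delta$ changes each length by at most $\delta$. When a window is moved back by $v$, its count changes by the difference of two centered Poisson processes in $v$. The expression in (18) is therefore at most

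$$1+\kappa\sum_{r=1}^{n}\big(|Z_r(v)|-\gamma v\big),\qquad\gamma=\frac{\rho^{3/4}}{\kappa n}.$$

Here $\kappa\ge1$ and $n$ do not depend on $\rho$, and each $Z_r$ is a centered Poisson process of rate at most $\nu=2^K\rho$.

Put $\alpha=\gamma/\nu\le1$. Since $e^{\pm\alpha}-1\mp\alpha\le\alpha^2$, both processes $\exp\big(\alpha(\pm Z_r(v)-\gamma v)\big)$ are supermartingales. Thus $\sup_v(|Z_r(v)|-\gamma v)$ exceeds $y$ with probability at most $2e^{-\alpha y}$. Its mean is at most $2/\alpha=O(\rho^{1/4})$, which proves (18).

Demand for $j$ includes that of the bundle $\{j\}$. So (18) shows that $\mathbb E(Y_j-y_j)$ and $\mathbb E(x^S-V^S)$ are both $O(\rho^{1/4})$. In particular, the policy is well defined and stationary. We also have $\mathbb ER_j\le K\sqrt\rho$ and $\sum_jh_j=\eta K$. Hence (3) and (17) give

$$C^*\le K^2\sqrt\rho+\mathbb E\Gamma+O(\rho^{3/8}). \tag{19}$$

*Step 4: Shortages do not accumulate along chains.* Let

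$$Z=\max_{g\le k,\ c}\ \frac{|\tilde N^{g,c}(t-\ell_k,t]|}{\sqrt{\rho\,2^{g-k}}}.$$

This is the largest absolute value among at most $mK^2$ standardized Poisson variables.

Take a chain with a positive sum of $q$-values, and let $j=c_1\cdots c_k$ be its longest word with $q_j>0$. For $g<k$,

$$q_{c_1\cdots c_g}\le\big(\tilde N^{g,c_g}(t-\ell_g,t-\ell_k]\big)^++|\tilde N^{g,c_g}(t-\ell_k,t]|.$$

The first terms on the right sum to $R_j$. They cancel against $q_j=\tilde N^{k,c_k}(t-\ell_k,t]-R_j$. The sum along the chain is therefore at most $\sum_{g\le k}|\tilde N^{g,c_g}(t-\ell_k,t]|$, and

$$\Gamma\le Z\sqrt\rho\,\sum_{r\ge0}2^{-r/2}=(2+\sqrt2)\,Z\sqrt\rho. \tag{20}$$

*Step 5: The ratio.* Let $\beta_m$ be the expected maximum of $m$ independent standard normal variables, so that $\beta_m\sim\sqrt{2\ln m}$. The central limit theorem, with uniform integrability from bounded second moments, gives

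$$\lim_{\rho\to\infty}\mathbb EG/\sqrt\rho=\beta_m,\qquad\limsup_{\rho\to\infty}\mathbb EZ\le\sqrt{2\ln(2mK^2)}.$$

By (14), (19) and (20),

$$\liminf_{\rho\to\infty}\frac{C^{\rm ind}}{C^*}\ge\frac{\eta K\beta_m}{K^2+(2+\sqrt2)\sqrt{2\ln(2mK^2)}}.$$

As $m\to\infty$, the right side tends to $\eta K/(2+\sqrt2)$, which exceeds $(1-f)K/4$. Choosing first $m$ and then $\rho$ large enough completes the proof. ∎
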